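\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Jordan structure theorem for the finite eigenvalues of the Dickson transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Gemignani and Noferini on the Dickson transform $M(y)$, $y=\lambda+\lambda^{-1}$, of a regular complex T-palindromic matrix polynomial $P(\lambda)$ of even degree: for $\lambda_0\neq 0,\pm1,\infty$, the Jordan structure of $M$ at $\lambda_0+\lambda_0^{-1}$ is the union of those of $P$ at $\lambda_0$ and $\lambda_0^{-1}$. The matrix $M$ and the Laurent form of $P$ are shown to represent the same linear map, so that the theorem follows from the Chinese remainder theorem. Neither Smith forms nor analytic equivalences are used. The same argument determines the Jordan structure of $M$ at the exceptional points $y=\pm2$.
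\end{abstract}

\end{frontmatter}

\section{Introduction}

Structured polynomial eigenproblems often have spectral symmetries that a numerical method should respect. An $n\times n$ T-palindromic matrix polynomial of degree $2k$ can be written, after division by $\lambda^k$, as
\begin{equation}\label{pal}
P(\lambda)=\sum_{j=-k}^{k}A_j\lambda^j,\qquad A_{-j}=A_j^T\in\C^{n\times n},
\end{equation}
and its nonzero eigenvalues are symmetric under $\lambda\mapsto\lambda^{-1}$ \cite{MMMM}. To exploit this fact, Gemignani and Noferini \cite{GN} set $y=\lambda+\lambda^{-1}$ and $w=\lambda-\lambda^{-1}$, write $P(\lambda)=B(y)+wC(y)$ with $B$ and $C$ polynomial, and form
\begin{equation}\label{defM}
M(y)=\begin{pmatrix}B(y)&(y^2-4)C(y)\\ C(y)&B(y)\end{pmatrix}.
\end{equation}
We call $M$ the \emph{Dickson transform} of $P$. The main theoretical result behind their root finder \cite[Proposition 3 and equations (14), (15)]{GN} concerns a regular $P$ of the form \eqref{pal}. It states that $\det M(y)=[\det P(\lambda)]^2$ is the square of a polynomial in $y$ and that, for $\lambda_0\neq0,\pm1,\infty$, the Jordan structure of $M$ at $\lambda_0+\lambda_0^{-1}$ is the union of the Jordan structures of $P$ at $\lambda_0$ and $\lambda_0^{-1}$.

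The proof in \cite{GN} conjugates $M(\lambda+\lambda^{-1})$ to $\diag(P,P^T)$ by a matrix involving a branch of $\sqrt w$. It then calls on two invariance results. The first says that Jordan structures are unchanged by locally invertible analytic multipliers. The second says that they are unchanged by the substitution $y=\lambda+\lambda^{-1}$ away from $\pm1$. The latter is proved by substituting into a Smith form and restoring the normal form through a sequence of B\'ezout transformations.

Later work has generalized these tools. Noferini \cite{Nof} extends the Smith form argument to arbitrary rational substitutions, and Dopico and Noferini \cite{DN} study such substitutions through maximal sets of root polynomials. Bini and Noferini \cite{BN} give a root finder that does not form $M$. The original proof can be trimmed by rescaling away the square roots and using a local Smith form, but it still rests on both invariance results. It also breaks down at $\lambda=\pm1$, where \cite{GN} gives a counterexample to the union rule. We know of no earlier proof that avoids this route.

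Our contribution is a direct proof that needs neither invariance result and no normal form. It has three steps:
\begin{enumerate}
\item The Jordan structure of $M$ at $y_0$ is read from the dimensions of its kernels modulo $(y-y_0)^m$.
\item The matrix $M$ is multiplication by $P$, written in the basis $1,w$. Hence $M$ and $P$ have isomorphic kernels modulo $(y-y_0)^m$.
\item The factorization $y-y_0=\lambda^{-1}(\lambda-\lambda_0)(\lambda-\lambda_0^{-1})$ splits the kernel of $P$ in two when $\lambda_0\neq\pm1$.
\end{enumerate}
The ingredients are classical. Step 1 is the count of Jordan chains by nullities of nested block Toeplitz matrices; see \cite{VDV,WY}. Step 2 is the regular representation of a quadratic extension, familiar from the real $2n\times2n$ form of a complex matrix. What we add is the observation that together they prove the theorem. They do so for every regular Laurent matrix polynomial, palindromic or not. They also settle the case $\lambda_0=\pm1$, where a length $\kappa$ is replaced by the two lengths $\lceil\kappa/2\rceil$ and $\lfloor\kappa/2\rfloor$.

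Section \ref{prel} recalls the definitions and carries out step 1. Steps 2 and 3 occupy Section \ref{main}. Section \ref{appl} specializes the result to palindromic polynomials, and Section \ref{end} contains closing comments.

\section{Theoretical preliminaries on Jordan chains}\label{prel}

Let $\mathcal A$ be either $\C[x]$ or $\C[x,x^{-1}]$, and let $x_0\in\C$, with $x_0\neq0$ in the second case. Let $F\in\mathcal A^{n\times n}$ be \emph{regular}, that is, $\det F\not\equiv0$. We use the standard definitions \cite{GLR}. Vectors $\B v_0\neq\B0,\B v_1,\dots,\B v_{m-1}$ of $\C^n$ form a \emph{Jordan chain} of length $m$ at $x_0$, with eigenvector $\B v_0$, if
\[
F(x)\sum_{j=0}^{m-1}(x-x_0)^j\B v_j\equiv\B0\pmod{(x-x_0)^m}.
\]
A \emph{canonical set} of chains is built by choosing, for as long as possible, a longest chain whose eigenvector is not in the span of the eigenvectors already chosen. The \emph{Jordan structure} of $F$ at $x_0$ is the multiset $\{\kappa_1,\dots,\kappa_r\}$ of the lengths so obtained. It is empty if $F(x_0)$ is invertible. Unions of Jordan structures are taken with repetitions.

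For a nonzero $f\in\mathcal A$, let $K(F,f)$ be the kernel of multiplication by $F$ on $\mathcal A^n/f\mathcal A^n$, and put
\[
d_m(F,x_0):=\dim_\C K\bigl(F,(x-x_0)^m\bigr),\qquad m\geq0.
\]
The next fact is well known, and we prove it for completeness.

\begin{lemma}\label{count}
The Jordan structure of $F$ at $x_0$ is the only multiset $\{\kappa_i\}$ of positive integers such that $d_m(F,x_0)=\sum_i\min(m,\kappa_i)$ for all $m\geq0$.
\end{lemma}
\emph{Proof.} Write $K_m=K(F,(x-x_0)^m)$ and represent its elements by their Taylor polynomials of degree less than $m$. For $m\geq1$, evaluation at $x_0$ maps $K_m$ onto the space $V_m$ consisting of $\B0$ and the eigenvectors of the chains of length $m$. Its kernel is $(x-x_0)K_{m-1}\cong K_{m-1}$. The construction of a canonical set picks chains of length at least $m$ exactly until their eigenvectors span $V_m$. Therefore
\[
d_m-d_{m-1}=\dim V_m=\#\{i:\kappa_i\geq m\}.
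\]
Since $d_0=0$, these relations are equivalent to the stated formula, and they determine the multiset. $\Box$

\section{Jordan structure under the Dickson transformation}\label{main}

Let $\mathcal S=\C[\lambda,\lambda^{-1}]$. We regard $\mathcal R=\C[y]$ as a subring of $\mathcal S$ through $y=\lambda+\lambda^{-1}$. The element $w=\lambda-\lambda^{-1}$ satisfies $w^2=y^2-4$.

\begin{lemma}\label{basis}
Every element of $\mathcal S$ can be written in exactly one way as $a+wb$ with $a,b\in\mathcal R$.
\end{lemma}
\emph{Proof.} The elements $a+wb$ form a ring, because $w^2\in\mathcal R$, and this ring contains $\lambda^{\pm1}=(y\pm w)/2$. If $a+wb=0$, the substitution $\lambda\mapsto\lambda^{-1}$ gives $a-wb=0$, so $a=b=0$. $\Box$

Thus every $P\in\mathcal S^{n\times n}$ is uniquely of the form $B+wC$ with $B,C\in\mathcal R^{n\times n}$, and $P(\lambda^{-1})=B-wC$. We define its Dickson transform $M$ by \eqref{defM}.

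\begin{proposition}\label{jordan}
Let $P\in\mathcal S^{n\times n}$ be regular. Then
\begin{equation}\label{det}
\det M(y)=\det P(\lambda)\,\det P(\lambda^{-1}),
\end{equation}
so $M$ is regular. Moreover, let $\lambda_0\in\C\setminus\{0\}$ and $y_0=\lambda_0+\lambda_0^{-1}$.
\begin{enumerate}
\item[(i)] If $\lambda_0\neq\pm1$, the Jordan structure of $M$ at $y_0$ is the union of the Jordan structures of $P$ at $\lambda_0$ and $\lambda_0^{-1}$.
\item[(ii)] If $\lambda_0=\pm1$, it is obtained from the Jordan structure of $P$ at $\lambda_0$ by replacing each length $\kappa$ with $\lceil\kappa/2\rceil$ and $\lfloor\kappa/2\rfloor$, and discarding zeros.
\end{enumerate}
\end{proposition}
\emph{Proof.} Multiplying out, we find
\begin{equation}\label{key}
\begin{pmatrix}I&wI\\0&I\end{pmatrix}M
=\begin{pmatrix}P&wP\\C&B\end{pmatrix}
=\begin{pmatrix}P&0\\C&B-wC\end{pmatrix}\begin{pmatrix}I&wI\\0&I\end{pmatrix}.
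\end{equation}
Taking determinants gives \eqref{det}. By Lemma \ref{basis}, the map
\[
\Phi:\mathcal R^{2n}\to\mathcal S^n,\qquad \Phi(\B a,\B b)=\B a+w\B b,
\]
is an $\mathcal R$-linear bijection, so it takes $(y-y_0)^m\mathcal R^{2n}$ onto $(y-y_0)^m\mathcal S^n$. The first block row of \eqref{key} says that $\Phi M=P\Phi$. Since $y-y_0=\lambda^{-1}(\lambda-\lambda_0)(\lambda-\lambda_0^{-1})$ and $\lambda$ is a unit of $\mathcal S$, the map $\Phi$ induces an isomorphism
\begin{equation}\label{iso}
K\bigl(M,(y-y_0)^m\bigr)\cong K\bigl(P,(\lambda-\lambda_0)^m(\lambda-\lambda_0^{-1})^m\bigr),
\end{equation}
where the left side is taken over $\mathcal R$ and the right side over $\mathcal S$.

If $\lambda_0\neq\pm1$, then $g=(\lambda-\lambda_0)^m$ and $h=(\lambda-\lambda_0^{-1})^m$ are coprime. The Chinese remainder isomorphism $\mathcal S^n/gh\mathcal S^n\cong\mathcal S^n/g\mathcal S^n\oplus\mathcal S^n/h\mathcal S^n$ commutes with multiplication by $P$. Hence \eqref{iso} gives
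\begin{equation}\label{sum}
d_m(M,y_0)=d_m(P,\lambda_0)+d_m(P,\lambda_0^{-1}),
\end{equation}
which is (i) by Lemma \ref{count}.

If $\lambda_0=\pm1$, then \eqref{iso} gives $d_m(M,y_0)=d_{2m}(P,\lambda_0)$. Now (ii) follows from Lemma \ref{count} and the identity
\begin{equation}\label{half}
\min(2m,\kappa)=\min(m,\lceil\kappa/2\rceil)+\min(m,\lfloor\kappa/2\rfloor),
\end{equation}
both sides of which equal $2m$ if $\kappa\geq2m$ and $\kappa$ otherwise. $\Box$

\begin{remark}
The proof also transports the chains. If $\lambda_0\neq\pm1$, a solution $(\B a,\B b)$ for $M$ modulo $(y-y_0)^m$ corresponds to the first $m$ Taylor coefficients of $\B a+w\B b$ at $\lambda_0$ and at $\lambda_0^{-1}$. For $m=1$ and $w_0=\lambda_0-\lambda_0^{-1}$, this is the isomorphism
\[
\ker M(y_0)\to\ker P(\lambda_0)\oplus\ker P(\lambda_0^{-1}),\qquad
(\B a,\B b)\mapsto(\B a+w_0\B b,\ \B a-w_0\B b).
\]
Consequently, if $\B x$ and $\B z$ run over bases of the two kernels on the right, the vectors $(w_0\B x,\B x)$ and $(-w_0\B z,\B z)$ form a basis of $\ker M(y_0)$; compare \cite[Section 4.2]{GN}.
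\end{remark}

\section{Application to palindromic polynomials}\label{appl}

No symmetry of the coefficients has been used so far. We now read off the statements of \cite{GN}.

\subsection{Purely palindromic polynomials}

If $P(\lambda^{-1})=P(\lambda)$, then $C=0$ and $P(\lambda)=B(y)$. In this case we recover the change of variable result \cite[Lemma 3 and Proposition 2]{GN}. It was an ingredient of the original proof. Here it is a by-product, and nothing else depends on it.

\begin{proposition}
Let $B\in\mathcal R^{n\times n}$ be regular, $P(\lambda)=B(\lambda+\lambda^{-1})$ and $\lambda_0\in\C\setminus\{0\}$. Let $\{\kappa_i\}$ be the Jordan structure of $B$ at $y_0=\lambda_0+\lambda_0^{-1}$. Then the Jordan structure of $P$ at $\lambda_0$ is $\{\kappa_i\}$ if $\lambda_0\neq\pm1$, and $\{2\kappa_i\}$ if $\lambda_0=\pm1$.
\end{proposition}
\emph{Proof.} Let $\lambda_0\neq\pm1$. We have $M=\diag(B,B)$, and the substitution $\lambda\mapsto\lambda^{-1}$ shows that $d_m(P,\lambda_0)=d_m(P,\lambda_0^{-1})$. So \eqref{sum} reduces to $d_m(B,y_0)=d_m(P,\lambda_0)$.

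Let $\lambda_0=\pm1$. At this point $y-y_0$ has a double zero and $w$ has a simple zero. For nonzero $a,b\in\mathcal R$, the orders of $a$ and $wb$ at $\lambda_0$ therefore have opposite parity. Hence $(\lambda-\lambda_0)^m$ divides $a+wb$ if and only if $(y-y_0)^{\lceil m/2\rceil}$ divides $a$ and $(y-y_0)^{\lfloor m/2\rfloor}$ divides $b$. As $P(\B a+w\B b)=B\B a+wB\B b$, we obtain
\[
d_m(P,\lambda_0)=d_{\lceil m/2\rceil}(B,y_0)+d_{\lfloor m/2\rfloor}(B,y_0)=\sum_i\min(m,2\kappa_i),
\]
by \eqref{half} with $m$ and $\kappa$ interchanged. Lemma \ref{count} concludes both cases. $\Box$

\subsection{T-palindromic polynomials}

The theorem of Gemignani and Noferini is the following special case of Proposition \ref{jordan}. The coefficient $A_k$ is allowed to be singular.

\begin{proposition}
Let $P$ be a regular T-palindromic Laurent polynomial as in \eqref{pal}. Then $M$ has degree at most $k+1$, and
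\[
\det M(y)=[\det P(\lambda)]^2=p(y)^2
\]
for a polynomial $p$ of degree at most $nk$. For $\lambda_0\in\C\setminus\{0,1,-1\}$, the Jordan structure of $M$ at $y_0=\lambda_0+\lambda_0^{-1}$ is the union of those of $P$ at $\lambda_0$ and $\lambda_0^{-1}$. In particular, if these two points are semisimple eigenvalues of multiplicity $\ell$, then $y_0$ is semisimple of multiplicity $2\ell$.
\end{proposition}
\emph{Proof.} The degree in $y$ of a nonzero element of $\mathcal R$ is its highest exponent in $\lambda$. From $2B=P(\lambda)+P(\lambda^{-1})$ and $2wC=P(\lambda)-P(\lambda^{-1})$ we get $\deg B\leq k$ and $\deg C\leq k-1$, so $\deg M\leq k+1$.

Since $P(\lambda^{-1})=P(\lambda)^T$, the determinant of $P$ is fixed by $\lambda\mapsto\lambda^{-1}$. By Lemma \ref{basis} it equals some $p\in\mathcal R$, and its highest exponent in $\lambda$ is at most $nk$. Equation \eqref{det} gives $\det M=p^2$. The other claims follow from Proposition \ref{jordan}(i), an eigenvalue being semisimple when all the lengths in its Jordan structure are $1$. $\Box$

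\begin{remark}
Proposition \ref{jordan}(ii) explains the counterexample of \cite[Section 4.2]{GN}, namely
\[
P(\lambda)=\begin{pmatrix}y-2&\alpha w\\-\alpha w&y\end{pmatrix},\qquad \alpha^2\neq-\tfrac12 .
\]
Here $P(1)$ has rank one and $\det P=(y-2)\bigl(y+\alpha^2(y+2)\bigr)$ has a zero of order two at $\lambda=1$. The lengths in a Jordan structure add up to the order of the zero of the determinant \cite{GLR}, so the structure of $P$ at $1$ is $\{2\}$. That of $M$ at $2$ must then be $\{1,1\}$, as was computed in \cite{GN}. The rule in (ii) parallels the classical splitting of $f(J)$, for a Jordan block $J$ whose eigenvalue is a simple zero of $f'$ \cite[Chapter VI]{Gan}.
\end{remark}

\section{Conclusions and future work}\label{end}

The Dickson transform of a regular Laurent matrix polynomial $P$ is multiplication by $P$, viewed over the smaller ring $\C[y]$. This fact and a count of dimensions give its Jordan structure at every finite point, including $y=\pm2$. As in \cite[Proposition 3]{GN}, the point $y=\infty$ is not covered, and we have not considered singular polynomials. It would be interesting to see what the map $\Phi$ says about their minimal indices.

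\end{document}
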